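\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dfn}[1]{{\bf #1}}

\title[Kronecker powers without conjugation]{The outer spectral radius and Kronecker powers without conjugation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Outer spectral radii of Kronecker powers approximate the joint spectral radius of $d\geq 2$ complex $n$ by $n$ matrices within a factor $e^{\eps}$ using about $(\log d)/\eps$ tensor factors, half of them conjugated. Xu and Xiao showed that the unconjugated sums $\sum X_i^{\otimes k}$ also recover the joint spectral radius, as a limit superior. We show that dropping the conjugates has an exponential cost. For fixed $n\geq 3$, small $\eps$ and $d\geq (n/\eps)^4$, the number of factors needed in the worst case is $d^{\Theta(1/\eps)}$. For a tuple with nonzero joint spectral radius, the first sum which is not nilpotent has $k\leq d^n$, and can have $k\geq d^{n-2\lceil\sqrt n\rceil}$. For triples of a fixed size $n$ divisible by $4$, the worst case error of the lower bound given by the first $K$ sums decays no faster than $K^{-12/n}$. Finally, for real or algebraic entries the Xu--Xiao sequence converges along every residue class to a suitable modulus, while for general complex entries it may converge along no arithmetic progression.
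\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

Let $X=(X_1,\ldots,X_d)\in M_n(\C)^d$, where $d\geq 2$. For a word $w=w_1\ldots w_\ell$ in the letters $1,\ldots,d$, write $X_w=X_{w_1}\cdots X_{w_\ell}$ and $|w|=\ell$. The \dfn{joint spectral radius} of $X$ is
$$\rho(X)=\lim_{\ell\to\infty}\max_{|w|=\ell}\|X_w\|^{1/\ell}.$$
For a single matrix this is the ordinary spectral radius. The \dfn{outer spectral radius} studied by Pascoe \cite{Pascoe} is
$$\hat\rho(X)=\rho\left(\sum \overline{X_i}\otimes X_i\right)^{1/2}.$$
More generally, we consider the sums
$$Y_{j,k}=\sum_{i=1}^d \overline{X_i}^{\otimes j}\otimes X_i^{\otimes k},\qquad Y_k=Y_{0,k}=\sum_{i=1}^d X_i^{\otimes k}.$$
Applying the outer spectral radius to Kronecker powers, Pascoe \cite[Corollary 1.6]{Pascoe} obtained
\begin{equation}\label{balanced}
d^{-1/2k}\rho(Y_{k,k})^{1/2k}\leq \rho(X)\leq \rho(Y_{k,k})^{1/2k}.
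\end{equation}
So $2k\geq(\log d)/\eps$ tensor factors determine $\rho(X)$ within a factor $e^{\eps}$, whatever the size of the matrices. For real matrices, estimates of this kind are found in the work of Protasov \cite{Protasov}, Blondel and Nesterov \cite{BN}, and Parrilo and Jadbabaie \cite{PJ}.

The conjugates are not needed merely to recover $\rho(X)$. We call
$$r_k(X)=\rho(Y_k)^{1/k}$$
the \dfn{Xu--Xiao sequence} of $X$. Blondel and Nesterov showed that it tends to $\rho(X)$ for real matrices preserving a proper cone. (See \cite{Jungers} for related limit formulas under cone hypotheses.) Using Tur\'an's theory of power sums, Xu and Xiao \cite{XX} showed that in general
\begin{equation}\label{xuxiao}
\limsup_{k\to\infty} r_k(X)=\rho(X).
\end{equation}
Pascoe offered \eqref{balanced} as a replacement for \eqref{xuxiao} which has a limit and an error bound. This leaves open whether the replacement is necessary. An individual $Y_k$ can vanish, but the best of the first several might be accurate. For scalars, Tur\'an's second main theorem \cite{Turan} shows that a number of terms polynomial in $d$ and $1/\eps$ is enough.

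For matrices, already of size two, polynomially many terms are not enough. Our examples also defeat the mixed sums in which the numbers of conjugated and unconjugated factors differ by as little as one.

\begin{theorem}\label{slow}
There is an absolute constant $c>0$ with the following property. Let $n\geq 2$, $0<\eps<c$ and $d\geq (n/\eps)^4$. Put
$$K=d^{\,cn/\eps}\ \text{ if } n\geq 3,\qquad K=d^{\,c/(\eps\log^2\eps)}\ \text{ if } n=2.$$
There is $X\in M_n(\C)^d$ such that $\rho(X)=1$ and
$$r_k(X)<e^{-\eps}\qquad\text{for all } 1\leq k\leq K.$$
Moreover, $\rho(Y_{j,k})^{1/(j+k)}<e^{-\eps}$ whenever $0<|j-k|\leq K$.
\end{theorem}
We construct these tuples in Section \ref{slowsect}.

\subsection{An error bound for the Xu--Xiao formula}
We always have $d^{-1/k}r_k(X)\leq\rho(X)$, with equality when the $X_i$ coincide. The first $K$ terms of the sequence therefore provide the \dfn{$K$-th lower approximant}
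$$R_K(X)=\max_{1\leq k\leq K} d^{-1/k}r_k(X).$$
The outer spectral radius can be used to estimate its error.

\begin{theorem}\label{upper}
Let $X\in M_n(\C)^d$ and let $b$ be a positive integer. If $K\geq d^{\,n^2b}$, then
$$(12n^2)^{-1/b}\rho(X)\leq R_K(X)\leq\rho(X).$$
\end{theorem}
The proof is in Section \ref{uppersect}. It combines the power sum approach of Xu and Xiao with a bound for $\rho(X)$ in terms of short products, of the type due to Bochi \cite{Bochi} and Breuillard \cite{Breuillard}. We know of no earlier error bound for \eqref{xuxiao} which covers all complex tuples.

Let $K(n,d,\eps)$ be the least $K$ such that $R_K(X)\geq e^{-\eps}\rho(X)$ for every $X\in M_n(\C)^d$. Theorem \ref{slow}, together with Theorem \ref{upper} for $b=\lceil \log(12n^2)/\eps\rceil$, gives the following.

\begin{corollary}\label{sharp}
If $n\geq 3$, $0<\eps<c$ and $d\geq(n/\eps)^4$, then
$$cn\,\frac{\log d}{\eps}\leq \log K(n,d,\eps)\leq 2n^2\log(12n^2)\,\frac{\log d}{\eps}.$$
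\end{corollary}
That is, for fixed $n$ and in this range of $d$ and $\eps$, the number of factors used in \eqref{balanced} is comparable to the logarithm of the number needed without conjugation.

\subsection{Tuples with few matrices}
Theorem \ref{slow} uses many matrices. When there are few, but their size is large, the Xu--Xiao sequence can be zero for a very long time. Let $N(n,d)$ be the least $N$ such that nilpotence of $Y_1,\ldots,Y_N$ forces $\rho(X)=0$ for $X\in M_n(\C)^d$.

\begin{theorem}\label{nil}
For all $n\geq 1$ and $d\geq 2$,
$$d^{\,n-2\lceil\sqrt n\rceil}\leq N(n,d)\leq d^{\,n}.$$
If $d\geq n$, then also $N(n,d)\geq d^{\,n}/(2en)$.
\end{theorem}
The two sides are proved in Sections \ref{nilupper} and \ref{nillower}. Thus $N(n,d)^{1/n}\to d$ for fixed $d$, and $N(n,d)$ has order $d^n$ for fixed $n$. For example, there is a pair of $100$ by $100$ matrices with joint spectral radius $1$ such that $X_1^{\otimes k}+X_2^{\otimes k}$ is nilpotent for every $k<2^{80}$. The outer spectral radius of the same pair is between $1$ and $\sqrt 2$.

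One might still hope to recover the $O(1/k)$ error of \eqref{balanced} with a constant depending on $n$ and $d$. The next result rules this out for triples of size $16$.

\begin{theorem}\label{triples}
Let $n$ be a positive multiple of $4$. For every $K\geq 1$ there is $X\in M_n(\C)^3$ such that
$$\rho(X)\geq 1\qquad\text{and}\qquad R_K(X)\leq \exp\left(-\frac{K^{-12/n}}{24n}\right).$$
\end{theorem}
The construction is in Section \ref{triplesect}.

Some gaps remain. We do not determine the dependence on $n$ in Corollary \ref{sharp}, nor whether the logarithm for $n=2$ is needed. With both $n$ and $d$ fixed, we do not know whether the worst case error decays like a power of $K$, or only like the $1/\log K$ given by Theorem \ref{upper}.

\subsection{Convergence along arithmetic progressions}
For real matrices \eqref{balanced} gives $r_{2k}(X)\to\rho(X)$, and Pascoe accordingly attributed the absence of a limit in \eqref{xuxiao} to odd $k$. We show that parity is the whole explanation over the reals, and examine how far such an explanation extends.

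\begin{theorem}\label{progressions}
Let $X\in M_n(\C)^d$.
\begin{enumerate}
\item If the entries of $X$ are real, then $r_k(X)$ converges along the odd integers as well as along the even integers.
\item If the entries of $X$ lie in a number field containing exactly $q$ roots of unity, then $r_k(X)$ converges along each residue class modulo $q$. The limit along the multiples of $q$ is $\rho(X)$.
\item There is a pair of complex scalars whose Xu--Xiao sequence converges along no infinite arithmetic progression.
\end{enumerate}
\end{theorem}
This is proved in Section \ref{progsect}. For instance, $r_{4k}(X)\to\rho(X)$ when the entries are Gaussian rationals. That convergence is still subject to Theorem \ref{slow}. Indeed, the finitely many strict inequalities $r_k(X)<e^{-\eps}\rho(X)$ survive small perturbations, since the joint spectral radius in our examples is attained by the spectral radius of a finite product.

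\section{Preliminaries}
Matrix norms are operator norms, and logarithms are natural. We write $\omega_q=\exp(2\pi\sqrt{-1}/q)$.

\subsection{Traces of Kronecker powers}
Let $P$ be the operator on $(\C^n)^{\otimes k}$ which permutes the factors cyclically. As observed in \cite[Section 5.3]{Pascoe}, permutations of the factors commute with $Y_k$.

\begin{proposition}\label{basic}
Let $X\in M_n(\C)^d$.
\begin{description}
\item[The growth bound] $\rho(Y_{j,k})\leq d\,\rho(X)^{j+k}$.
\item[The trace identity] $\Tr Y_k^\ell=\sum_{|w|=\ell}(\Tr X_w)^k$.
\item[The cyclic trace identity] $\Tr (PY_k^\ell)=\sum_{|w|=\ell}\Tr (X_w^k)$.
\end{description}
\end{proposition}
\begin{proof}
Expand $Y_{j,k}^\ell=\sum_{|w|=\ell}\overline{X_w}^{\otimes j}\otimes X_w^{\otimes k}$. Its norm is at most $d^\ell\max_w\|X_w\|^{j+k}$, which gives the first claim. The others follow from $\Tr A^{\otimes k}=(\Tr A)^k$ and $\Tr (PA^{\otimes k})=\Tr (A^k)$.
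\end{proof}

\subsection{Power sums}
The first lemma is due to Buchholtz \cite{Buchholtz}, with a slightly better constant. We include the short proof.

\begin{lemma}\label{buch}
Let $z_1,\ldots,z_N\in\C$ and $s_k=\sum z_i^k$. If $r\geq 0$ and $|s_k|\leq Nr^k$ for $1\leq k\leq N$, then $\max|z_i|\leq 5r$.
\end{lemma}
\begin{proof}
It is enough to treat $r>0$, and by scaling $r=1$. Put $G(t)=\sum_{k=1}^N s_kt^k/k$. The polynomial $p(t)=\prod(1-z_it)$ is the Taylor polynomial of $e^{-G}$ of order $N$. The $j$-th Taylor coefficient of $e^{-G}$ is bounded in modulus by that of $(1-t)^{-N}$, hence by $2^{N+j-1}$. So for $|t|\leq 1/5$,
$$|e^{-G(t)}-p(t)|\leq \sum_{j>N}2^{N+j-1}5^{-j}=\frac13\left(\frac45\right)^N,$$
whereas $|e^{-G(t)}|\geq e^{-|G(t)|}\geq (4/5)^N$. Thus $p$ has no zero with $|t|\leq 1/5$.
\end{proof}

\begin{lemma}\label{radix}
Let $a_1,\ldots,a_m$ be positive integers and $q_j=a_1\cdots a_j$. If $q_m$ does not divide $k$, then
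$$\prod_{j=1}^m\ \sum_{s=0}^{a_j-1}\omega_{q_j}^{sk}=0.$$
\end{lemma}
\begin{proof}
Take the least $j$ such that $q_j$ does not divide $k$. Then $\omega_{q_j}^k$ is an $a_j$-th root of unity other than $1$, so the $j$-th factor vanishes.
\end{proof}

\section{The error bound}\label{uppersect}
We will use Pascoe's Gelfand formula \cite[Theorem 1.1]{Pascoe}: for any tuple $Z$ of square matrices of a common size,
\begin{equation}\label{gelfand}
\hat\rho(Z)=\lim_{j\to\infty}\ \sup_{\sum|a_u|^2=1}\Big\|\sum_{|u|=j}a_uZ_u\Big\|^{1/j}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{upper}]
Write $R=R_K(X)$. The growth bound gives $R\leq\rho(X)$.

Suppose $1\leq\ell\leq n^2b$. For $k\leq d^\ell\leq K$, the matrix $Y_k$ has size $n^k$ and spectral radius at most $dR^k$. By the trace identity,
$$\Big|\sum_{|w|=\ell}(\Tr X_w)^k\Big|\leq n^k(dR^k)^\ell=d^\ell(nR^\ell)^k.$$
The sum has $d^\ell$ terms, so Lemma \ref{buch} gives
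\begin{equation}\label{tracebound}
|\Tr X_w|\leq 5nR^{|w|}\qquad\text{for } 1\leq |w|\leq n^2b.
\end{equation}

We may assume $\rho(X)>0$. Among the products of length $b$, choose a basis $Z=(Z_1,\ldots,Z_m)$ of their span whose determinant, in some fixed coordinates on the span, has the largest modulus. Here $m\leq n^2$. By Cramer's rule, every product of length $b$ is a combination of the $Z_i$ with coefficients of modulus at most $1$. Every product of length $bj$ is therefore $\sum_{|u|=j}a_uZ_u$ with $\sum|a_u|^2\leq m^j$, and \eqref{gelfand} gives
$$\rho(X)^b\leq\sqrt m\,\hat\rho(Z).$$

Let $T=\sum\overline{Z_i}\otimes Z_i$. For $1\leq j\leq n^2$, by \eqref{tracebound},
$$0\leq \Tr T^j=\sum_{|u|=j}|\Tr Z_u|^2\leq 25n^2m^jR^{2bj}\leq n^2(25mR^{2b})^j.$$
Applying Lemma \ref{buch} to the $n^2$ eigenvalues of $T$ shows that $\hat\rho(Z)^2\leq 125mR^{2b}$. Hence
$$\rho(X)^b\leq\sqrt{125}\,mR^b\leq 12n^2R^b.\qedhere$$
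\end{proof}

\section{Construction of slowly converging tuples}\label{slowsect}
We first build a tuple whose joint spectral radius drops as soon as half of its members are removed. We then attach a prime to each member, in such a way that it appears in $Y_k$ only when its prime divides $k$.

\subsection{Separated cycles}
Let $\dist$ be the cyclic distance on $\Z/L\Z$. An \dfn{$\eta$-separated cycle of length $L$} is a family of unit vectors $u_a$, indexed by $a\in\Z/L\Z$, such that
$$|\langle u_a,u_{a'}\rangle|\leq e^{-\eta\dist(a,a')}\qquad\text{for all } a,a'.$$

\begin{lemma}\label{cycles}
Let $A,B,M$ be positive integers.
\begin{enumerate}
\item $\C^{3B}$ contains an $\eta$-separated cycle of length $BM$ with $\eta=1/(160M)$.
\item $\C^2$ contains an $\eta$-separated cycle of length $4^A$ with $\eta=4^{-A}/(540(A+1)^2)$.
\end{enumerate}
\end{lemma}
We spread an interval over a Cantor set, a device familiar from examples in the style of Whitney \cite{Whitney}.
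\begin{proof}
For a complex vector $y$, put $v(y)=(1,y)/\sqrt{1+|y|^2}$. Lagrange's identity gives
\begin{equation}\label{lagrange}
1-|\langle v(y),v(y')\rangle|^2\geq\frac{|y-y'|^2}{(1+|y|^2)(1+|y'|^2)}.
\end{equation}

{\bf (1)} Identify the sixteen digits in base $16$ with the points of $\{0,1\}^4\subset\mathbb{R}^4=\C^2$. For $t\in[0,1)$, fix an expansion in base $16$ with digits $t_1,t_2,\ldots$, and put
$$y(t)=\sum_{m\geq 1}4^{-m}t_m.$$
Then $|y(t)|^2\leq 4/9$. If the expansions of $s$ and $t$ first differ in place $m$, then $|s-t|\leq 16^{1-m}$, and some real coordinate of $y(s)-y(t)$ has modulus at least $\frac23 4^{-m}$. So $|y(s)-y(t)|^2\geq|s-t|/36$. Since $36(13/9)^2<80$, \eqref{lagrange} gives
$$|\langle v(y(s)),v(y(t))\rangle|\leq e^{-|s-t|/160}.$$
Number $B$ mutually orthogonal copies of $\C^3$ from $0$ to $B-1$. For $0\leq h<B$ and $0\leq i<M$, let $u_{hM+i}$ be the vector $v(y(i/M))$ in copy $h$. Vectors in different copies are orthogonal. Within a copy, the cyclic distance of two indices is at most their difference, so the required inequality holds.

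{\bf (2)} Identify the digits in base $4$ with the points of $\{0,1\}^2\subset\C$, and let $\lambda=A/(2A+2)$. For $t=a4^{-A}$ with $0\leq a<4^A$ and digits $t_1,\ldots,t_A$, put $y(t)=\sum_{m=1}^A\lambda^mt_m$. Then $|y(t)|^2\leq 2$. If $s$ and $t$ first differ in place $m$, then $|s-t|\leq 4^{1-m}$ and
$$|y(s)-y(t)|\geq\lambda^m\,\frac{1-2\lambda}{1-\lambda}\geq\frac{2^{-m}}{e(A+1)}.$$
The right side of \eqref{lagrange} is thus at least $|s-t|/(36e^2(A+1)^2)$. As $72e^2<540$, the vectors $u_a=v(y(a4^{-A}))$ are as required.
\end{proof}

The next proof uses the standard description of the joint spectral radius of rank one matrices by cycle means, for which see \cite{AP}.

\begin{lemma}\label{half}
Let $(u_a)$ be an $\eta$-separated cycle of length $L$, with $\eta>0$, and put $Z_a=u_{a+1}u_a^*$. Then $\rho(Z)=1$. If $J\subset\Z/L\Z$ and $1\leq|J|\leq L/2$, then $(Z_a)_{a\in J}$ has joint spectral radius at most $e^{-\eta}$.
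\end{lemma}
\begin{proof}
The $Z_a$ are contractions and $Z_{L-1}\cdots Z_0=u_0u_0^*$, so $\rho(Z)=1$.

In the complete directed graph on $J$, with loops, give the edge from $a$ to $a'$ the weight $|\langle u_{a+1},u_{a'}\rangle|\leq 1$. The norm of $Z_{a_\ell}\cdots Z_{a_1}$ is the product of the weights along the walk $a_1,\ldots,a_\ell$.

Consider a simple cycle $a_1,\ldots,a_s,a_{s+1}=a_1$, so that $s\leq L/2$. The differences $a_{i+1}-(a_i+1)$ add up to $-s$ modulo $L$. By the triangle inequality,
$$\sum_{i=1}^s\dist(a_i+1,a_{i+1})\geq\dist(s,0)=s.$$
The product of the weights around the cycle is therefore at most $e^{-\eta s}$. The edges of any walk split into simple cycles and a path with fewer than $|J|$ edges. Hence $\|Z_{a_\ell}\cdots Z_{a_1}\|\leq e^{-\eta(\ell-|J|)}$.
\end{proof}

\subsection{Phases of prime order}

\begin{proposition}\label{phases}
Suppose $\C^n$ contains an $\eta$-separated cycle of length $L\geq 16$, with $\eta>0$, and let $d\geq L^4$. There is $X\in M_n(\C)^d$ with $\rho(X)=1$ such that
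$$\rho(Y_{j,k})^{1/(j+k)}\leq\exp\left(-\eta+\frac{\log d}{\sqrt d}\right)\qquad\text{whenever } 0<|j-k|\leq d^{L/4}.$$
\end{proposition}
\begin{proof}
Put $x=d^{1/4}\geq L$. For $y\geq 17$ there are more than $y/\log y$ primes up to $y$ \cite{RS}. Since $x\geq 16$, the interval $(x^2,x^3]$ contains at least $x^3/(3\log x)-x^2\geq x$ primes. Choose distinct primes $p_a$ in it, for $a\in\Z/L\Z$. Then $p_a>\sqrt d$ and $\sum p_a\leq d$.

Take $Z_a$ as in Lemma \ref{half}. Let $X$ consist of the matrices
$$\omega_{p_a}^sZ_a,\qquad a\in\Z/L\Z,\quad 0\leq s<p_a,$$
together with enough zero matrices to make $d$ in all. The phases do not affect norms of products, so $\rho(X)=1$. Summing over $s$ gives
$$Y_{j,k}=\sum_{a\in J}p_a\,\overline{Z_a}^{\otimes j}\otimes Z_a^{\otimes k},\qquad J=\{a: p_a\text{ divides } k-j\}.$$
Suppose $0<|j-k|\leq d^{L/4}$. If $J$ is empty, then $Y_{j,k}=0$. Otherwise
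$$d^{|J|/2}<\prod_{a\in J}p_a\leq|j-k|,$$
so $|J|\leq L/2$ and $j+k>\sqrt d$. Now $Y_{j,k}$ is also the sum formed from the tuple which lists $Z_a$ exactly $p_a$ times for each $a\in J$. That tuple has at most $d$ members, and its joint spectral radius is at most $e^{-\eta}$ by Lemma \ref{half}. The growth bound gives $\rho(Y_{j,k})\leq de^{-\eta(j+k)}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slow}]
Throughout, $\eps$ is smaller than a suitable absolute constant. Since $d\geq\eps^{-4}$, we have
$$\frac{\log d}{\sqrt d}\leq 4\eps^2\log(1/\eps)<\eps.$$
By Proposition \ref{phases}, it suffices to find in $\C^n$ a $2\eps$-separated cycle whose length satisfies $16\leq L\leq n/\eps$ and $d^{L/4}\geq K$.

If $n\geq 3$, use Lemma \ref{cycles}(1) with
$$B=\lfloor n/3\rfloor\geq n/5,\qquad M=\lfloor 1/(320\eps)\rfloor\geq 1/(640\eps).$$
Then $\eta\geq 2\eps$ and $n/(3200\eps)\leq L\leq n/\eps$.

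If $n=2$, use Lemma \ref{cycles}(2) with the largest $A$ for which $1080(A+1)^24^A\leq 1/\eps$. Then $\eta\geq 2\eps$, $L\leq 1/\eps$ and $A+2\leq\log(1/\eps)$. By maximality,
$$L>\frac{1}{4320\,\eps(A+2)^2}\geq\frac{1}{4320\,\eps\log^2\eps}.$$
In both cases a small enough $c$ completes the proof.
\end{proof}

\section{Cancellation with few matrices}

\subsection{The first sum which is not nilpotent}\label{nilupper}
The following lemma is known. It is the matrix case of Shestakov's conjecture, and the argument is that of the independence theorem of Ufnarovskii and Chekanu; see \cite{BBL}. We give it for completeness.

\begin{lemma}\label{short}
If $X\in M_n(\C)^d$ and $\rho(X)>0$, then there is a word $u$ with $1\leq|u|\leq n$ such that $X_u$ is not nilpotent.
\end{lemma}
\begin{proof}
Call an infinite word live if each of its finite prefixes gives a nonzero product. There are nonzero products of every length, so the live words form a nonempty compact set. Let $w$ be its lexicographically least element. Write $w=p_jt_j$, where $p_j$ is the prefix of length $j$. The left kernels of the $X_{p_j}$ form an increasing sequence of proper subspaces, so some row vector $v$ has $vX_{p_j}\neq 0$ for all $j$. Choose a nontrivial relation
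$$\sum_{j=0}^n c_j\,vX_{p_j}=0.$$

Suppose that the tails $t_0,\ldots,t_n$ are distinct. Among the indices with nonzero coefficient, let $i$ have the least tail. For every other such index $j$, the word $p_jt_i$ precedes $p_jt_j=w$, and so is not live. Multiplying the relation on the right by $X_u$, for a long enough prefix $u$ of $t_i$, leaves $c_ivX_{p_iu}=0$. This contradicts the choice of $v$.

Hence $t_i=t_j$ for some $i<j\leq n$. Then $t_i=uuu\ldots$ with $|u|=j-i$, and $X_u$ is not nilpotent because $w$ is live.
\end{proof}

\begin{proposition}
$N(n,d)\leq d^n$.
\end{proposition}
\begin{proof}
Suppose $\rho(X)>0$, and let $\ell\geq 1$ be the least length of a product which is not nilpotent. By Lemma \ref{short}, $\ell\leq n$. A word of length $\ell$ whose product is not nilpotent cannot be a power of a shorter word. It therefore has $\ell$ distinct rotations, and their products have the same eigenvalues. So the set $\Lambda$ of nonzero eigenvalues of products of length $\ell$ satisfies
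$$1\leq|\Lambda|\leq nd^\ell/\ell\leq d^n,$$
the last step because $d^\ell/\ell$ is nondecreasing in $\ell$.

The cyclic trace identity reads $\Tr(PY_k^\ell)=\sum_{\lambda\in\Lambda}m_\lambda\lambda^k$, with positive integers $m_\lambda$ independent of $k$. By the Vandermonde determinant, this is nonzero for some $1\leq k\leq|\Lambda|$. Since $P$ commutes with $Y_k$, that $Y_k$ is not nilpotent.
\end{proof}

\subsection{Long runs of nilpotent sums}\label{nillower}
Call nonempty sets $A_1,\ldots,A_n\subset\{1,\ldots,d\}$, indexed modulo $n$, \dfn{synchronizing} if for each $1\leq s<n$ there is a $j$ with $A_j\cap A_{j+s}=\emptyset$.

\begin{proposition}\label{sync}
If $A_1,\ldots,A_n$ are synchronizing, then $N(n,d)\geq\prod|A_j|$.
\end{proposition}
\begin{proof}
Put $a_j=|A_j|$ and $q_j=a_1\cdots a_j$ for $1\leq j\leq n$. Fix bijections $\nu_j:A_j\to\{0,\ldots,a_j-1\}$. With the standard basis of $\C^n$ indexed modulo $n$, define
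$$X_ie_j=\begin{cases}\omega_{q_j}^{\nu_j(i)}e_{j+1},& i\in A_j,\\ 0,& i\notin A_j.\end{cases}$$
The $X_i$ are contractions and some product of length $n$ fixes $e_1$. So $\rho(X)=1$.

The matrix $Y_k$ takes $e_{j_1}\otimes\cdots\otimes e_{j_k}$ to a multiple of $e_{j_1+1}\otimes\cdots\otimes e_{j_k+1}$, and the multiplier is a sum over $i\in A_{j_1}\cap\cdots\cap A_{j_k}$. If the indices are not all equal, then this intersection is empty at one of any $n$ consecutive steps, so $Y_k^n$ kills the tensor. If they are all equal, $Y_k^n$ multiplies the tensor by the product in Lemma \ref{radix}. Thus $Y_k^n=0$ unless $q_n$ divides $k$.
\end{proof}

To finish the proof of Theorem \ref{nil} we exhibit synchronizing sets. Both choices follow standard constructions of non-overlapping codes; see \cite{Blackburn}.

If $d\geq n$, let $A_1$ have $\lfloor d/n\rfloor$ elements and let every other $A_j$ be its complement. These sets are synchronizing, and
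$$\prod|A_j|\geq\frac{d}{2n}\left(d-\frac dn\right)^{n-1}\geq\frac{d^n}{2en}.$$

For the general bound we may assume $n\geq 3$, as it is trivial otherwise. Put $m=\lceil\sqrt n\rceil$, so $2\leq m<n$. Let $A_j=\{1\}$ for $1\leq j\leq m$. Let $A_j=\{2\}$ when $j=n$, and when $m<j\leq n$ and $j\equiv 1\pmod m$. Let the remaining sets, of which there are at least $n-2m$, contain all $d$ letters. For $1\leq s<n$, the interval $\{s+1,\ldots,s+m\}$ contains an integer greater than $m$ and congruent to $1$ modulo $m$. Either that integer is at most $n$, or the interval contains $n$. In both cases $A_{j+s}=\{2\}$ for some $1\leq j\leq m$. The sets are therefore synchronizing, and $N(n,d)\geq d^{n-2m}$.

\subsection{Triples of a fixed size}\label{triplesect}
We now replace the choice of a letter by the choice of a waiting time. As in the examples of Lagarias and Wang \cite{LW} with long optimal products, a $2$ by $2$ block serves as a slow clock.

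\begin{proof}[Proof of Theorem \ref{triples}]
Write $n=4B$, and put
$$M=\lfloor K^{1/B}\rfloor+1,\qquad \eta=\frac{1}{12BM^3}.$$
Then $M\geq 2$ and $M^B>K$. Since $M\leq 2K^{1/B}$, we have $\eta\geq K^{-12/n}/(24n)$. Let
$$C=e^{-1/M}\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad E=\frac eM\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad g(m)=\frac mM\,e^{1-m/M}.$$
Note that $EC^me_2=g(m)e_2$ and $0<g(m)\leq g(M)=1$ for $m\geq 1$.

Decompose $\C^n=\bigoplus_{j=1}^B(V_j\oplus V_j')$, with each summand a copy of $\C^2$. Define three matrices by the following blocks, all other blocks being zero.
\begin{itemize}
\item $X_1$ acts as $\omega_{M^j}C$ on $V_j$, and as $C$ on $V_j'$.
\item $X_2$ maps $V_j$ to $V_j'$ by $C$, and for $j<B$ maps $V_j'$ to $V_{j+1}$ by $E$.
\item $X_3$ maps $V_B'$ to $V_1$ by $E$.
\end{itemize}
Let $u$ be a word in the letters $1,2$. Then $\Tr(X_3X_u)=0$ unless the letter $2$ occurs exactly $2B-1$ times. In that case $u$ is determined by the numbers $s_j,t_j\geq 0$ of times that $X_1$ is applied in $V_j$ and in $V_j'$. Setting $m_j=s_j+t_j+1$, we find
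$$\Tr(X_3X_u)=\prod_{j=1}^B\omega_{M^j}^{s_j}\,g(m_j),\qquad |u|+1=\sum_{j=1}^B(m_j+1).$$
Call such a word optimal if every $m_j$ equals $M$. For optimal $u$, the rank one matrix $X_3X_u$ has spectral radius $1$, so $\rho(X)\geq 1$.

We claim that every word $u$ in $1,2$ which is not optimal satisfies
\begin{equation}\label{penalty}
|\Tr(X_3X_u)|\leq e^{-\eta(|u|+1)}.
\end{equation}
We may assume the trace is nonzero. Let $D=\max_j|m_j-M|\geq 1$, attained at $m_j=m$. From $x-1-\log x\geq(\sqrt x-1)^2$ and $m+M\leq 3MD$ we get
$$-\log g(m)\geq\frac{D^2}{2M(m+M)}\geq\frac{D}{6M^2}.$$
On the other hand, $|u|+1\leq B(M+D+1)\leq 2BMD$. This proves \eqref{penalty}.

Fix $1\leq k\leq K$ and let $W=X_1^{\otimes k}+X_2^{\otimes k}$. In a suitable ordering of the basis, $X_1$ is triangular and $X_2$ is strictly triangular, so $\rho(W)=e^{-k/M}\leq e^{-\eta k}$. Since $Y_k-W=X_3^{\otimes k}$ has rank one, for $|z|<e^{\eta k}$ we have
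$$\det(I-zY_k)=\det(I-zW)\,(1-F(z)),$$
where $\det(I-zW)\neq 0$ and
$$F(z)=\sum_{\ell\geq 0}z^{\ell+1}\sum_{u\in\{1,2\}^\ell}(\Tr(X_3X_u))^k.$$
The optimal words all have the same length. Their total contribution to the corresponding coefficient is $\prod_j\sum_{s=0}^{M-1}\omega_{M^j}^{sk}$, which vanishes by Lemma \ref{radix} because $k<M^B$. So for $|z|<e^{\eta k}/3$, \eqref{penalty} gives
$$|F(z)|<\sum_{\ell\geq 0}2^\ell 3^{-\ell-1}=1.$$
Hence $\rho(Y_k)\leq 3e^{-\eta k}$ for all $k\leq K$. That is, $R_K(X)\leq e^{-\eta}$.
\end{proof}

\section{Limit points of the Xu--Xiao sequence}\label{progsect}
We need the theorem of Evertse \cite{Evertse} and of van der Poorten and Schlickewei on the growth of recurrences; see \cite[Chapter 2]{EPSW} and the appendix of \cite{FH}. It implies that if $\alpha_1,\ldots,\alpha_N$ and $c_1,\ldots,c_N$ are nonzero algebraic numbers, and no $\alpha_i/\alpha_j$ with $i\neq j$ is a root of unity, then
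\begin{equation}\label{growth}
\lim_{m\to\infty}\Big|\sum c_i\alpha_i^m\Big|^{1/m}=\max|\alpha_i|.
\end{equation}
When the $\alpha_i$ are distinct positive reals and the $c_i$ are nonzero, \eqref{growth} is elementary and needs no algebraicity.

\begin{proof}[Proof of Theorem \ref{progressions}]
{\bf (1) and (2)} In the real case put $q=2$. Fix $0\leq a<q$, and let $k=qm+a$ run through the positive integers in this residue class. Fix $\ell$, and group the nonzero numbers $\Tr X_w$ with $|w|=\ell$ according to their $q$-th power $\alpha$. The trace identity becomes
$$\Tr Y_k^\ell=\sum_\alpha c_\alpha\alpha^m,\qquad c_\alpha=\sum_{w:\,(\Tr X_w)^q=\alpha}(\Tr X_w)^a.$$
Let $\mu_\ell$ be the largest $|\alpha|^{1/q}$ for which $c_\alpha\neq 0$, or $0$ if there is none.

In the real case the $\alpha$ are distinct and positive. In the number field case, if $\alpha/\alpha'$ is a root of unity, then so is the ratio of the underlying traces. That ratio lies in the field, so its $q$-th power is $1$ and $\alpha=\alpha'$. Thus \eqref{growth} applies in both cases, and along the residue class
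$$|\Tr Y_k^\ell|\leq d^\ell\mu_\ell^k,\qquad \lim_{k\to\infty}|\Tr Y_k^\ell|^{1/k}=\mu_\ell.$$

Put $\mu=\limsup_\ell\mu_\ell^{1/\ell}$. As $\rho(Y_k)=\limsup_\ell|\Tr Y_k^\ell|^{1/\ell}$, the first relation gives $r_k(X)\leq d^{1/k}\mu$. As $|\Tr Y_k^\ell|\leq n^k\rho(Y_k)^\ell$, the second gives $\liminf_k r_k(X)\geq(\mu_\ell/n)^{1/\ell}$ for every $\ell$. Therefore $r_k(X)\to\mu$ along the class.

When $a=0$, each $c_\alpha$ is a positive integer and $\mu_\ell=\max_{|w|=\ell}|\Tr X_w|$. This class therefore has the largest of the $q$ limits, which is $\rho(X)$ by \eqref{xuxiao}.

{\bf (3)} For $X=(1,z)$ with $|z|=1$, we have $r_k(X)=|1+z^k|^{1/k}$. Fix an infinite arithmetic progression of positive integers and an integer $k_0$. The set of $z$ such that $r_k(X)<1/2$ for some $k>k_0$ in the progression is open. It is dense in the circle, since it contains the solutions of $z^k=-1$ for all such $k$. Using $z^k=1$, the same holds for the condition $r_k(X)>1$. By the Baire category theorem, some $z$ lies in all of these countably many sets. For this $z$, the sequence has limit inferior at most $1/2$ and limit superior at least $1$ along every progression.
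\end{proof}

\end{document}
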